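# Top-$k$ by Spot Checks: Optimal Certification Must Leave the Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that certify a top-$k$ set from noisy scores spend their exact evaluations, or strong calls, on the items nearest the selection boundary. We ask whether that is the right place for them. We assume a sub-Gaussian tail bound for each score and nothing about their dependence. Our algorithm, SPOT, verifies a window around rank $k$ and a sparse random sample outside it. The sample serves only to estimate the union bound. On every valuation with a unique top-$k$ set, SPOT is within a constant factor of the best PAC algorithm designed for that valuation, up to a constant factor in $\delta$ and $O(\log(1/\delta))$ additional calls. Calls away from the boundary are necessary. On an instance with two distinct values, Bonferroni certification needs $\Omega(n)$ calls and every algorithm that stays at the boundary needs $n^{0.64-o(1)}$, while SPOT needs $O(n^{0.314})$.

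## 1 Introduction

Selecting the $k$ best of $n$ candidates is costly when each exact evaluation needs an expert or a long computation. Oettershagen (2026) models this task with two sources of information:

- a *weak oracle*, which gives every item a cheap, noisy score;
- a *strong oracle*, which reveals the exact value of one item per call.

The algorithms STC and ACE of that paper build jointly valid confidence intervals, then verify items near the boundary until the intervals separate. If the intervals have radius $\varepsilon$, they make at most $m(4\varepsilon)$ strong calls. Here the near-tie mass $m(t)$ counts the items within $t$ of the $k$-th value. The accompanying lower bound $\Omega(m(\varepsilon))$ is a worst case over the instances consistent with the intervals, so it does not determine the cost of a given instance.

In these algorithms, a strong call only settles the item it is spent on. It could also test whether the union bound behind the intervals is needed. This leads to our question:

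> *Is the boundary the right place to spend strong calls? If not, where should they go, and how many does a given instance need?*

Consider a large group of items that score well above the boundary. They may be very good items that were unlucky, or their values may be close to their scores. In the second case, one more item like them may have fallen below the boundary. Calls near the boundary are slow to tell the two cases apart, but a few random calls inside the group do so.

**Our contributions.**

1. We give SPOT, which estimates the union bound from random strong calls. It is PAC under arbitrary dependence between scores (Theorem 2). Its cost is governed by an explicit quantity, the *audit mass* (Theorem 3).
2. We prove that the audit mass is a lower bound on every valuation with a unique top-$k$ set (Theorem 4). Hence SPOT is instance-optimal, up to constant factors in the cost and in $\delta$ and an additive $O(\log(1/\delta))$ (Theorem 7). It uses no more weak queries than its competitor.
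3. We find the exact exponent of the cost on two-level instances (Theorem 8) and show that staying at the boundary loses a polynomial factor (Theorem 9).

The following table compares the methods for $k=n/2$, independent Gaussian errors, and two values about $2\varepsilon$ apart.

| Method | Strong calls |
|---|---|
| STC or ACE with Bonferroni intervals | at least $(1/4-o(1))\,n$ |
| Any PAC algorithm that queries consecutive ranks at the boundary | at least $n^{16/25-o(1)}$ |
| SPOT | at most $n^{8\sqrt2-11+o(1)}=n^{0.313\ldots}$ |

## 2 Related Work

Selection with exact queries and guaranteed intervals is a classical problem in computing under uncertainty (Kahan, 1991; Feder et al., 2003; Gupta et al., 2011). Sui and Tang (2026) give a recent top-$k$ version. Oettershagen (2026) obtains the intervals from a weak oracle and a union bound. All of these methods stop on an interval certificate, whereas our lower bounds allow any stopping rule.

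Closest to our question, Zhang et al. (2026) prove that inspecting at the boundary maximizes the number of good items selected, for binary labels whose joint law preserves the ranking. They also give a six-item example in which a known dependence makes another inspection better. Our setting differs in three ways: (i) we certify the exact set; (ii) the noise law is unknown; and (iii) the separation is polynomial in $n$ and holds for independent errors.

Zrnic and Fithian (2024) localize the union bound for inference on winners, under marginal tail bounds like ours. They have no strong oracle, so they guard against the least favorable values consistent with the scores. We estimate the union bound at the true values, using the estimator of Horvitz and Thompson (1952). Sampling in proportion to the harm an item could do is standard in election audits (Aslam et al., 2008).

Instance optimality is due to Fagin et al. (2003). We use the version in which the competitor does not know the item labels, as in the bandit lower bounds of Chen et al. (2017) and Simchowitz et al. (2017). The latter also argue by swapping items. Those papers count noisy samples, while we fix the noisy data and count exact queries.

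## 3 Problem Setting

There are $n$ items with unknown values $v_x\in\mathbb R$, and $1\le k<n$. Write $v_{(i)}$ for the $i$-th largest value. The $k$ best items, with ties broken by index, form the set $T$ of *top* items. The others form the set $B$ of *bottom* items.

**The two oracles.** The weak phase gives each item a score $Y_x$. Let $\psi(t)=\exp(-\max\{t,0\}^2)$. A joint law of the scores is *admissible* for $v$ if, for all $x$ and $t$,
$$\mathbb P(Y_x-v_x\ge t)\le\psi(t),\qquad \mathbb P(v_x-Y_x\ge t)\le\psi(t).\tag{1}$$
By Hoeffding's inequality, means of $N$ independent unbiased pulls in $[0,1]$ satisfy (1) once values and scores are multiplied by $\sqrt{2N}$. In these units the Bonferroni radius is $\varepsilon=\sqrt{\log(2n/\delta)}$. Scores of different items may be dependent, as they are when Monte Carlo estimates share samples.

An algorithm sees $Y$, makes adaptive and possibly randomized strong calls, and outputs $k$ items. It is *$(\delta,k)$-PAC* if it outputs $T$ with probability at least $1-\delta$ for every $v$ and every admissible law.

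**The benchmark.** The *budget* of a $(\delta,k)$-PAC algorithm on $v$ is the least $s$ such that, for every relabeling of $v$ and every admissible law, it exceeds $s$ strong calls with probability at most $\delta$. Let $\mathrm{OPT}_\delta(v)$ be the smallest budget on $v$ of any $(\delta,k)$-PAC algorithm. The minimizing algorithm may be designed for $v$.

**The audit mass.** For a level $\eta\in(0,1)$, put
$$z=\sqrt{\log(1/\eta)},\qquad \varphi(t)=\min\{1,\psi(t)/\eta\},\qquad R=\sqrt{z^2+E},$$
where $E$ is a standard exponential variable. Then $\mathbb P(R\ge t)=\varphi(t)$. Both $\log\psi$ and $\log\varphi$ are concave. With $\tilde R$ an independent copy of $R$, put
$$\chi(t)=\mathbb E\,\varphi(t-z-R)=\mathbb P(R+\tilde R+z\ge t).$$
Extend these functions to $\pm\infty$ by continuity. A pair $(a,b)$, where $a=-\infty$ and $b=\infty$ are allowed, is *safe* if
$$b-a\ge 2z\qquad\text{and}\qquad \sum_{x\in T}\varphi(v_x-a)+\sum_{x\in B}\varphi(b-v_x)\le\tfrac12 .$$
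The *audit mass* is
$$H_\eta(v)=\min_{(a,b)\text{ safe}}\ \sum_{x\in T}\big[\varphi(v_x-b)+\chi(v_x-a)\big]+\sum_{x\in B}\big[\varphi(a-v_x)+\chi(b-v_x)\big].\tag{2}$$
The minimum exists by compactness. Safety makes it unlikely that a top item scores below $a$ or a bottom item above $b$. The $\varphi$ terms in (2) pay for verifying the scores in $[a,b]$, and the $\chi$ terms pay for spot checks.

We repeatedly use one tail bound. If $X$ is a sum of independent $[0,1]$-valued variables, then $e^{-u}\le1-u/2$ on $[0,1]$ gives
$$\mathbb P(X\le t)\le e^{\,t-\mathbb EX/2}.\tag{3}$$

**Lemma 1.** *For each $x$, let $e_x$ be a fixed one of $Y_x-v_x$ and $v_x-Y_x$, and let $f_x$ be bounded and nondecreasing. Under any admissible law, $\sum_xf_x(e_x)\le\sum_x\mathbb Ef_x(R)$ with probability at least $1-\eta$.*

*Proof.* Let $h_x=\max\{f_x-f_x(z),0\}$. For $t\ge0$, the set $\{h_x>t\}$ is empty or an upper ray in $(z,\infty)$. So (1) gives $\mathbb P(h_x(e_x)>t)\le\eta\,\mathbb P(h_x(R)>t)$, and hence $\mathbb Eh_x(e_x)\le\eta\,\mathbb Eh_x(R)$. By Markov's inequality, $\sum_x h_x(e_x)\le\sum_x\mathbb Eh_x(R)$ with probability at least $1-\eta$. Finally, $f_x\le f_x(z)+h_x$, with equality at $R$ because $R\ge z$. ∎

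## 4 Certification by Spot Checks

Suppose that every item scoring between $a$ and $b$ has been verified. The union bound for a top item lying below $a$ is $\sum_{x\in T}\psi(v_x-a)$, which depends on unverified values. Algorithm 1 estimates it. Each item is sampled according to the contribution it would make if its value were $Y_x-z$.

Rank the items by score, breaking ties by index, so that $Y_{(1)}\ge\dots\ge Y_{(n)}$. Set $Y_{(i)}=\infty$ for $i\le0$ and $Y_{(i)}=-\infty$ for $i>n$.

> **Algorithm 1: SPOT**
>
> **Input:** scores $Y$, $k$, $\delta$. **Output:** a set $\widehat T$.
>
> Set $\eta=\delta/50$. Draw independent uniform variables $\xi_x\in(0,1)$ once. For stages $s=1,2,4,\dots$:
>
> 1. **Window.** Query the set $W$ of items ranked $k-s+1,\dots,k+s$. Put $a=Y_{(k+s+1)}$ and $b=Y_{(k-s)}$.
> 2. **Proposal.** Let $\widehat T$ consist of the items ranked above $W$, completed to size $k$ by the best items of $W$.
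> 3. **Rates and risks.** For $x\in\widehat T$, put $\pi_x=\varphi(Y_x-z-a)$ and $r_x=\varphi(v_x-a)$. For $x\notin\widehat T$, put $\pi_x=\varphi(b-z-Y_x)$ and $r_x=\varphi(b-v_x)$. The risk $r_x$ is known once $x$ is queried.
> 4. **Spot checks.** Let $S=\{x:\xi_x\le\pi_x\}$. If $|S|>2s$, go to the next stage. Otherwise query $S$.
> 5. **Test.** Return $\widehat T$ if $b-a\ge2z$, $\ r_x<1$ for all $x\in W$, and $\sum_{x\in S}r_x/\pi_x<1$.

The spot checks never change the proposal. The test passes once $W$ contains every item, so there are $O(\log n)$ stages and the computation takes $O(n\log n)$ time.

**Theorem 2.** *SPOT is $(\delta,k)$-PAC.*

*Proof.* At a given stage, let $h_T$ count the top items ranked below $W$, and let $h_B$ count the bottom items ranked above $W$. If both are zero, then $\widehat T=T$. In general,
$$|\widehat T\cap W|=|T\cap W|+h_T-h_B .$$
So if $h_T\ge h_B$, then $\widehat T$ contains every top item with $Y_x>a$.

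Suppose that the test passes. If $h_T>h_B$, then $\widehat T\cap W$ contains a bottom item $x$, and $r_x<1$ gives $a<v_x-z\le v_{(k)}-z$. If $h_T=h_B\ge1$, then $b-a\ge2z$ gives $a\le v_{(k)}-z$ or $b\ge v_{(k+1)}+z$. Put $\bar a=v_{(k)}-z$. A wrong output therefore implies the following event $F$, or its mirror image with top and bottom exchanged:

> At some stage, $a\le\bar a$, some top item has $Y_x\le a$, every top item with $Y_x>a$ is in $\widehat T$, and $\sum_{x\in S}r_x/\pi_x<1$.

It suffices to prove $\mathbb P(F)\le22\eta$.

The function $\Lambda(t)=\sum_{x\in T}\varphi(v_x-t)$ is continuous and increasing on $(-\infty,\bar a]$. For $j\ge3$, let $a_j$ be the largest $t\le\bar a$ with $\Lambda(t)\le2^j$. Let $G=\{x\in T:|Y_x-v_x|<z\}$. Let $\mathcal E_j$ be the event that some top item has $Y_x\le a_j$, or that
$$\sum_{x\in T\setminus G}\varphi(v_x-a_j)\ge\Lambda(a_j)/2 .$$
The union bound and Markov's inequality give $\mathbb P(\mathcal E_j)\le(2^j+4)\eta$. Let $J$ be the first $j\ge3$ for which $\mathcal E_j$ occurs. It depends only on $Y$. It is finite on $F$, because $a_j=\bar a$ for large $j$.

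Fix $Y$ for which $F$ is possible and $J\ge4$, and put $c=a_{J-1}$. No top item scores at most $c$, so any stage witnessing $F$ has $c<a\le\bar a$. In particular, $\Lambda(c)=2^{J-1}$. At such a stage $G\subseteq\widehat T$, since $Y_x>v_x-z\ge\bar a$ for $x\in G$.

For $x\in G$ we also have $v_x>Y_x-z$. By concavity of $\log\varphi$, the ratio $\varphi(v_x-a)/\varphi(Y_x-z-a)$ is nondecreasing in $a$, and it is at most 1. The rate $\pi_x$ is also nondecreasing in $a$. Hence, at every stage witnessing $F$, the sum in the test is at least
$$X=\sum_{x\in G}\frac{\varphi(v_x-c)}{\varphi(Y_x-z-c)}\,\mathbf 1\{\xi_x\le\varphi(Y_x-z-c)\}.$$
Given $Y$, these terms are independent and lie in $[0,1]$. Since $\mathcal E_{J-1}$ fails, their total mean is at least $2^{J-2}$. By (3), $\mathbb P(F\mid Y)\le\exp(1-2^{J-3})$. This bound is trivial for $J=3$. Therefore
$$\mathbb P(F)\le\eta\sum_{j\ge3}(2^j+4)\,e^{1-2^{j-3}}<22\eta .\qquad∎$$

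**Theorem 3.** *The budget of SPOT on $v$ is at most $12\max\{H_{\delta/50}(v),\,3\log(50/\delta)\}$.*

*Proof.* Let $s$ be the least power of two that is at least this maximum. Through stage $s$, SPOT makes at most $2s$ window calls and $4s$ spot checks. We show that stage $s$, if reached, returns, except on an event of probability at most $\delta$.

Let $(a^*,b^*)$ attain (2). Put $r_x^*=\varphi(v_x-a^*)$ on $T$ and $r^*_x=\varphi(b^*-v_x)$ on $B$, so that $\sum_xr_x^*\le1/2$. For $x\in T$, take $e_x=v_x-Y_x$ and
$$f_x(e)=\mathbf 1\{e\ge v_x-b^*\}+\varphi(v_x-e-z-a^*).$$
Take the mirror images for $x\in B$. By Lemma 1, except with probability $\eta$,
$$\sum_{x\in T}\big[\mathbf 1\{Y_x\le b^*\}+\varphi(Y_x-z-a^*)\big]+\sum_{x\in B}\big[\mathbf 1\{Y_x\ge a^*\}+\varphi(b^*-z-Y_x)\big]\le s .$$
By safety, except with probability $\eta/2$, all top items score above $a^*$ and all bottom items score below $b^*$.

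Fix $Y$ with both properties. At most $k+s$ items score at least $a^*$, so $a\le a^*$ at stage $s$. Likewise $b\ge b^*$. Consequently
$$\widehat T=T,\qquad b-a\ge2z,\qquad r_x\le r_x^*<1,\qquad \sum_x\pi_x\le s .$$
By the Chernoff bound, $\mathbb P(|S|>2s\mid Y)\le e^{-s/3}\le\eta$.

It remains to bound the sum in the test. Ignore items with $\pi_x=0$. Put $\rho_x=\min\{1,r_x/\pi_x\}$ and $X=\sum_{x\in S}\rho_x$. The sum in the test reaches 1 only if $X\ge1$, and $\mathbb E[X\mid Y]\le1/2$.

Let $d_x=Y_x-v_x$ on $T$ and $d_x=v_x-Y_x$ on $B$. We claim that if $\pi_x<1$, then
$$\rho_x\le\bar\rho_x:=\min\{1,\eta/\psi(d_x)\}.$$
This is trivial when $d_x\ge z$. Otherwise take $x\in T$, by symmetry, and let $u=Y_x-z-a$. Then $u>z>d_x$, and concavity of $\log\psi$ gives
$$\frac{r_x}{\pi_x}\le\frac{\psi(u+z-d_x)}{\psi(u)}\le\frac{\psi(z)}{\psi(d_x)}=\frac{\eta}{\psi(d_x)} .$$

Items with $\pi_x=1$ contribute constants to $X$. Since $\rho_x\pi_x\le r_x^*$, the fourth central moment of $X$ given $Y$ is at most
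$$\sum_xr_x^*\bar\rho_x^{\,2}+3\Big(\sum_xr_x^*\bar\rho_x\Big)^2\le\frac52\sum_xr_x^*\bar\rho_x^{\,2},$$
where the last step is Cauchy–Schwarz. Thus $\mathbb P(X\ge1\mid Y)\le40\sum_xr_x^*\bar\rho_x^{\,2}$. By (1), $\mathbb P(\bar\rho_x>t)\le\eta/t$, so $\mathbb E\bar\rho_x^{\,2}\le2\eta$. Averaging over $Y$ bounds this last source of failure by $40\eta$. The total is $42.5\eta<\delta$. ∎

## 5 Lower Bounds on Strong Oracle Calls

No algorithm can avoid the audit mass, even one designed for the given valuation.

**Theorem 4.** *If $v_{(k)}>v_{(k+1)}$ and $\delta<1/200$, then $H_{200\delta}(v)\le133\max\{1,\mathrm{OPT}_\delta(v)\}$.*

Fix a $(\delta,k)$-PAC algorithm whose budget on $v$ is at most $s$, where $s\ge1$. We make it symmetric by relabeling the items uniformly at random before running it. Call an output *inverted* if it includes an item of strictly smaller value than an excluded item. The symmetric algorithm has the same budget bound, and on any instance its output is inverted with probability at most $\delta$.

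Let $z,\varphi,R,\chi$ belong to the level $\eta=200\delta$. Let $z',\varphi',R'$ belong to the level $\eta/4=50\delta$, so that $z'^2=z^2+\log4$.

Call a law *stressed* if it satisfies (1) with $\varphi'$ in place of $\psi$. In particular, errors of size at most $z'$ are unrestricted. Using a stressed law with probability $50\delta$, and noiseless scores otherwise, gives an admissible law. So under every stressed law:

- on any valuation, the output is inverted with probability at most $1/50$;
- on $v$, the run *succeeds*, meaning that it outputs $T$ within $s$ calls, with probability at least $24/25$.

Choose $a$ and $b$ with
$$\sum_{y\in B}\varphi'(a-v_y)=32s,\qquad\sum_{x\in T}\varphi'(v_x-b)=32s.\tag{4}$$
If $|B|\le32s$, take $a=-\infty$ instead. If $|T|\le32s$, take $b=\infty$. We will show that $(a,b)$ is safe and has small cost in (2). Every statement about $a$ below has a mirror image for $b$.

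**Lemma 5.** *We have $\sum_{x\in T}\varphi'(v_x-a)<1$.*

*Proof.* Suppose not. Then $a$ is finite, and by continuity some $g_0\le\min\{a,v_{(k)}-z'\}$ satisfies $\sum_{x\in T}\varphi'(v_x-g_0)=1$. Form the grid of points $g_j=g_0+jz'$, $j\ge0$, that lie strictly below $v_{(k)}$. Draw independent scores as follows.

- A bottom item with $v_y\ge g_0$ scores its value rounded down to the grid.
- Any other bottom item scores $g_0$ with probability $\varphi'(g_0-v_y)$, and $v_y$ otherwise.
- A top item scores each grid point with probability $p_x=\varphi'(v_x-g_0)/2$, and $v_x$ otherwise.

We have $\varphi'(t+z')\le\varphi'(t)/2$ for $t\ge z'$, and $v_x-g_{j-1}>z'$ for $x\in T$ and $j\ge1$. Hence $p_x\le2^{-j}\varphi'(v_x-g_j)$ at every grid point, so $(j+1)p_x\le\varphi'(v_x-g_j)$. The law is therefore well defined and stressed.

Let $K$ be the number of bottom items on the grid. Its mean is at least $32s$, so (3) gives $\mathbb P(K>12s)\ge1-e^{-4}$. Independently of the bottom items, each grid point holds a top item with probability at least $1-e^{-1/2}>1/3$.

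Extend the run so that, after stopping, it queries the rest of its output and then all remaining items, each in order of the random labels. In a successful run, at most $s$ bottom items are queried before the last top item.

Because the labels are random, each new query reveals a uniformly random unqueried item among those with the chosen score. So, given $Y$, the items at each grid point are queried in uniformly random order.

Let $Z\le K$ count the bottom items queried before some top item with the same score. Given the bottom scores, $\mathbb EZ\ge K/6$. If $K>0$, it follows that $Z>K/12$ with probability at least $1/12$. Thus $\mathbb P(Z>s)\ge(1-e^{-4})/12>1/25$, which contradicts the success probability. ∎

For the rest of the argument, use the stressed law
$$Y_x=v_x-R'_x\quad(x\in T),\qquad Y_y=v_y+R'_y\quad(y\in B),$$
with independent copies of $R'$. Let $M$ contain each item with probability $1/(4s)$, independently of everything else. Call $(M,Y_M)$ *confusable* if $M$ contains a bottom item $y$ together with either

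1. a top item $x$ with $Y_x-Y_y<2z'$; or
2. top items $x_1,\dots,x_q$, with distinct scores in one interval of length $2z'$, such that $\sum_i\varphi'(Y_{x_i}-z'-Y_y)\ge2$.

The algorithm usually queries nothing in $M$, but it cannot afford to skip a confusable set.

**Lemma 6.** *The pair $(M,Y_M)$ is confusable with probability at most $1/3$.*

*Proof.* Let $U$ be the event that the run outputs $T$ and queries nothing in $M$. Since $M$ is independent of the run, $\mathbb P(U)\ge24/25-1/4=0.71$. It suffices to show that $u:=\mathbb P(U\mid M,Y_M)\le1/25$ for every confusable pair, because $0.29/0.96<1/3$.

Fix such a pair. We build another valuation with a stressed law. Items outside $M$ keep their values and score laws. Items of $M$ not named in the definition keep their scores and take those scores as values.

In case 1, let $x$ and $y$ keep their scores, and give them the values $Y_x-z'$ and $Y_y+z'$. Nothing differs until an item of $M$ is queried, so the algorithm outputs $T$ with probability at least $u$. That output is now inverted. Hence $u\le1/50$.

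In case 2, assume that case 1 fails, so that $d_i:=Y_{x_i}-z'-Y_y\ge z'$. Give $x_i$ the value $Y_{x_i}-z'$, and give $y$ the midpoint of the interval. Choose an index $i$ with probability proportional to $\varphi'(d_i)$, and swap the scores of $x_i$ and $y$.

Item $y$ is then always within $z'$ of its value. Item $x_i$ is either $z'$ above its value or $d_i$ below it, the latter with probability at most $\varphi'(d_i)/2$. So this law is stressed.

By symmetry of the algorithm, for each $i$ it outputs $T$ with $y$ in place of $x_i$ with probability at least $u$. This output is inverted unless $x_i$ is the lowest of $x_1,\dots,x_q$, which has probability at most $1/2$. Hence $u/2\le1/50$. ∎

*Proof of Theorem 4.* If $a$ is finite, then by (4), $M$ contains a bottom item with $Y_y\ge a$, except with probability $e^{-8}$. If $b$ is finite, the same holds for a top item with $Y_x\le b$. If $b-a<2z'$, these two items make $(M,Y_M)$ confusable, contradicting Lemma 6. So $b-a\ge2z'\ge2z$.

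Wherever $\varphi'<1$, we have $\varphi=\varphi'/4$. Lemma 5 and its mirror image therefore show that $(a,b)$ is safe. Since $\varphi\le\varphi'$, the $\varphi$ terms in (2) total at most $64s$.

We now bound the $\chi$ terms involving $a$. They vanish if $a=-\infty$. Otherwise let $I_0=(-\infty,a+2z')$ and $I_j=[a+2jz',\,a+2(j+1)z')$ for $j\ge1$. Put
$$\mu_j=\mathbb E\sum_{x\in T}\varphi'(Y_x-z'-a)\,\mathbf 1\{Y_x\in I_j\}.$$
Suppose that $\mu_j\ge32s$. The same sum restricted to $M$ has mean at least 8, so by (3) it exceeds 2 with probability at least $1-e^{-2}$. Together with a bottom item of $M$ scoring at least $a$, this makes $(M,Y_M)$ confusable, by case 1 if $j=0$ and by case 2 otherwise. This contradicts Lemma 6. So $\mu_j<32s$ for every $j$.

The difference between the two levels makes the sum over $j$ geometric. For $j\ge1$ and $d\ge2jz'$,
$$\frac{\varphi(d-z)}{\varphi'(d-z')}=e^{-2d(z'-z)}\le e^{-2j(z'^2-z^2)}=16^{-j}.$$
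For $d<2z'$ the denominator is 1, so the ratio is at most 1. Since $R'$ stochastically dominates $R$,
$$\sum_{x\in T}\chi(v_x-a)\le\mathbb E\sum_{x\in T}\varphi(Y_x-z-a)\le\sum_{j\ge0}16^{-j}\mu_j\le\frac{16}{15}\cdot32s .$$
Adding the mirror image and the $\varphi$ terms gives $H_\eta(v)\le133s$. ∎

Combining the upper and lower bounds gives our main result.

**Theorem 7.** *Let $v_{(k)}>v_{(k+1)}$ and $\delta\le1/2$. The budget of SPOT on $v$ is*
$$O\big(\mathrm{OPT}_{\delta/10^4}(v)+\log(1/\delta)\big).$$
*For $\delta\le10^{-3}$, it is also at most*
$$\exp\Big(O\Big(1+\sqrt{\tfrac{\log n}{\log(1/\delta)}}\Big)\Big)\cdot\big(\mathrm{OPT}_\delta(v)+\log(1/\delta)\big).$$
*All implied constants are absolute.*

*Proof.* The first bound follows from Theorem 3 and from Theorem 4 at confidence $\delta/10^4$.

For the second, let $z,\varphi,\chi$ belong to the level $\delta/50$, and let $z_0,\varphi_0,\chi_0$ belong to $200\delta$. Put $h=z-z_0=O(1/z_0)$. Since $\sqrt{z^2+E}\le\sqrt{z_0^2+E}+h$, we have $\varphi(t)\le\varphi_0(t-h)$ and $\chi(t)\le\chi_0(t-3h)$.

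So if $(a,b)$ is safe at level $200\delta$, then $(a-h,b+h)$ is safe at level $\delta/50$. Each of its terms in (2) is at most the old term with its argument decreased by $2h$.

Put $L=2h+\sqrt{z_0^2+\log n}$. The function $\log\varphi_0$ is $2L$-Lipschitz on $(-\infty,L]$, and $\varphi_0(L-2h)=1/n$. Hence
$$\varphi_0(t-2h)\le e^{4hL}\varphi_0(t)+1/n\qquad\text{for all }t .$$
By averaging, the same holds for $\chi_0$. Therefore $H_{\delta/50}(v)\le e^{4hL}H_{200\delta}(v)+2$. Since $z_0^2=\Theta(\log(1/\delta))$, Theorems 3 and 4 complete the proof. ∎

## 6 The Cost of Staying at the Boundary

Fix $\delta<1/200$ and let $n\to\infty$ through even values. Put $k=n/2$ and $\ell=\sqrt{\log n}$, so that $\ell<\varepsilon=(1+o(1))\ell$. In the *two-level instance* with parameter $\gamma$, bottom items have value $0$ and top items have value $\gamma\ell$.

**Theorem 8.** *Fix $1<\gamma<1+\sqrt2$. On the two-level instance, both $\mathrm{OPT}_\delta$ and the budget of SPOT equal $n^{1-\alpha^2+o(1)}$, where*
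$$\alpha=\min\Big\{\gamma-1,\ \frac{\gamma}{1+\sqrt2}\Big\}.$$

*Proof.* By Theorems 3 and 4, it suffices to compute $H_\eta$ for fixed $\eta$. For $d\ge z$,
$$\varphi\big((d-z)/2\big)^2\le\chi(d)\le\mathbb P\big(R^2+\tilde R^2\ge(d-z)^2/2\big).$$
So for fixed $c>0$, we have $\varphi(c\ell)=n^{-c^2+o(1)}$ and $\chi(c\ell)=n^{-c^2/2+o(1)}$.

Write $a=t\ell$. Safety forces $t\le\gamma-1$. The terms of (2) involving $a$ are $\frac n2\varphi(t\ell)$, which is nonincreasing in $t$, and $\frac n2\chi((\gamma-t)\ell)$, which is nondecreasing. Their exponents agree at $t=\gamma/(1+\sqrt2)$. Hence their sum is at least $n^{1-\alpha^2-o(1)}$.

Conversely, for fixed $0<t<\alpha$, the pair $(t\ell,(\gamma-t)\ell)$ is safe for large $n$ and costs $n^{1-t^2+o(1)}$. Let $t$ tend to $\alpha$. ∎

Now take $\gamma=2$, where the exponent is $8\sqrt2-11<0.314$. Let the labels be uniformly random and the errors be independent $\mathcal N(0,1/2)$. Their tails are at most $\psi(t)/2$ for $t>0$, so this law is admissible.

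A certificate from the intervals $Y_x\pm\varepsilon$ needs a threshold that separates the top intervals from the bottom ones. If the threshold is at least $\ell$, every top item with $Y_x\le2\ell$ must be queried. Otherwise, every bottom item with $Y_y\ge0$ must be queried. Either way, a correct certificate takes $(1/4-o(1))n$ calls or more, with high probability.

The next theorem applies to every stopping rule.

**Theorem 9.** *Fix $\beta>0$ and let $n$ be large. On this instance, with probability at least $1-4\delta$, any $(\delta,k)$-PAC algorithm queries an item whose rank by score differs from $k$ by at least $n^{16/25-\beta}$. This holds even if the algorithm is PAC only for admissible laws with independent scores.*

In particular, an algorithm whose queries form a block of consecutive ranks containing $k$ or $k+1$ needs $n^{16/25-o(1)}$ calls.

*Proof.* The random labels let us treat the algorithm as symmetric. Choose $w\in(3/5,1)$ with $1-w^2>16/25-\beta$. Since $(5w-3)(w-1)<0$,
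$$(2-2w)^2<1-w^2.\tag{5}$$
Let $I_T=[(2-w)\ell,\,(2-w)\ell+\frac12]$ and $I_B=[w\ell-\frac12,\,w\ell]$. Let $P_T$ be the law of a top score conditioned on $I_T$, and let $P_B$ be the law of a bottom score conditioned on $I_B$. The expected numbers of top scores in $I_T$ and of bottom scores in $I_B$ are both $\mu=n^{1-w^2+o(1)}$.

With probability $1-o(1)$, all top items score above $\ell$ and all bottom items score below $\ell$, because each fails to do so with probability $O(1/(n\ell))$. Also with probability $1-o(1)$, there are $n^{1-w^2+o(1)}$ top scores below $I_T$ and $n^{1-w^2+o(1)}$ bottom scores above $I_B$. Every score in $I_T\cup I_B$ then has rank at least $n^{16/25-\beta}$ away from $k$.

Let $U$ be the event that the algorithm outputs $T$ and queries no item scoring in $I_T\cup I_B$. Since $1+e<4$, it suffices to prove $\mathbb P(U)\le e\delta+o(1)$.

Mark every top item scoring in $I_T$. Mark each bottom item scoring in $I_B$ independently with probability $1/\mu$. Let $\mathcal K$ be the event that exactly one bottom item and at least $\mu/2$ top items are marked. Then $\mathbb P(\mathcal K\mid Y)\to1/e$ in probability, so $\mathbb P(U\mid\mathcal K)=\mathbb P(U)+o(1)$.

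Fix a marked set $M$ consistent with $\mathcal K$, and let $q=|M|$. Given $M$, the scores are independent. Marked items have law $P_T$ or $P_B$. Each unmarked item has at most twice its original density, so it still satisfies (1).

We build another instance in which the unmarked items keep their values and these conditional laws. Give the marked items distinct values between the $0.4$ and $0.6$ quantiles of $P_T$. Give them independent scores with law
$$(1-1/q)\,P_T+(1/q)\,P_B .$$
This law is admissible for large $n$. For $0<t\le1/2$, each tail is at most $0.6+1/q<e^{-1/4}$. Larger errors occur with probability $1/q$ and have size at most $(2-2w)\ell+1$. By (5), $1/q\le\psi((2-2w)\ell+1)$.

With probability at least $1/e$, exactly one marked item draws from $P_B$, and that item is uniform in $M$. By symmetry, the algorithm then excludes it and includes the other $q-1$ with probability at least $\mathbb P(U\mid M)$. This output is inverted unless the excluded item has the lowest value in $M$. Thus
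$$\delta\ge e^{-1}(1-1/q)\,\mathbb P(U\mid M).$$
Averaging over $M$ completes the proof. ∎

## 7 Discussion

Since STC is one of the competitors in Theorem 7, SPOT inherits its near-tie bound, up to the stated constants and additive term. The audit mass can be far smaller than the near-tie mass. Every instance in Theorem 8 has $m(\varepsilon)\ge n/2$, yet the exponent of its true cost ranges over all of $(0,1)$.

The constant factor in Theorem 7 compares SPOT with a competitor at confidence $\delta/10^4$. At equal confidence, the factor we prove is $n^{o(1)}$, and it is constant when $\delta$ is polynomially small in $n$. We have not optimized the constants or run experiments.

Optimality is per valuation, against the worst admissible law, and Theorem 4 uses dependent errors. The lower bounds concern algorithms that must be correct for all real valuations knowing only (1). An algorithm that knows the noise law, or that estimates variances from individual pulls, may do better. The upper bounds apply directly to sample means of bounded or Gaussian pulls.

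## 8 Conclusion and Future Work

Optimal certification uses strong calls for two purposes: to settle the items near the boundary, and to measure the risk from the remaining items. SPOT does both, and the audit mass describes the resulting cost on each valuation.

Open directions include (i) item-dependent tail bounds, (ii) adaptive allocation of weak pulls, as in Oettershagen's ACE-W, and (iii) whether a deterministic algorithm can match SPOT.

## References

- J. Aslam, R. Popa, and R. Rivest. On auditing elections when precincts have different sizes. *EVT*, 2008.
- L. Chen, J. Li, and M. Qiao. Nearly instance optimal sample complexity bounds for top-$k$ arm selection. *AISTATS*, 2017.
- R. Fagin, A. Lotem, and M. Naor. Optimal aggregation algorithms for middleware. *J. Comput. Syst. Sci.*, 2003.
- T. Feder, R. Motwani, R. Panigrahy, C. Olston, and J. Widom. Computing the median with uncertainty. *SIAM J. Comput.*, 2003.
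- M. Gupta, Y. Sabharwal, and S. Sen. The update complexity of selection and related problems. arXiv:1108.5525, 2011.
- D. Horvitz and D. Thompson. A generalization of sampling without replacement from a finite universe. *J. Amer. Statist. Assoc.*, 1952.
- S. Kahan. A model for data in motion. *STOC*, 1991.
- L. Oettershagen. Top-$k$ on a budget: Adaptive ranking with weak and strong oracles. arXiv:2601.20989, 2026.
- M. Simchowitz, K. Jamieson, and B. Recht. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *COLT*, 2017.
- Y. Sui and Y. Tang. Certify the decision, not every score: Exact top-$k$ selection from few evaluations. arXiv:2610.14996, 2026.
- X. Zhang, J. Li, Y. Li, Y. Liu, Z. Ma, T. Huo, and S. Song. The price of batching in top-$k$ selection. arXiv:2612.48209, 2026.
- T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.
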